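# When does a misspecified copula give the correct regression function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula regression estimates a conditional mean from nonparametric margins and a parametric copula fitted by pseudo-likelihood. Dette and Dörr (2026) test the resulting regression function rather than the copula, since the former may be adequate when the latter is not. We ask whether a wrong copula can give exactly the right regression function in their model, where the error is independent of the covariate.

For the Gaussian family it cannot. If the covariates have a Gaussian copula, which is automatic for a single covariate, a non-constant regression function is recovered only if the joint copula is Gaussian and the response is normal. For a non-normal response, every increasing effect is overestimated in geometric mean. We also prove a stability version with the optimal exponent 1/2.

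This rigidity is exceptional. Every regular exchangeable one-parameter family through independence that is not tangent to the Gaussian family recovers the regression function of some models whose copula it does not contain. Examples are the Clayton, Frank and Farlie–Gumbel–Morgenstern families.

## 1. Introduction

In the regression model
$$Y=m(X)+\varepsilon \tag{1.1}$$
with a covariate $X\in\mathbb R^d$, the function $m$ is determined by the margins and the copula density $c$ of $(Y,X)$. Noh, El Ghouch and Bouezmarni (2013) estimate the margins empirically and fit $c$ within a parametric family $\mathcal C=\{c_\vartheta\}$. Their estimator converges at the parametric rate to a function $m^*$, which equals $m$ if $c\in\mathcal C$. Dette, Van Hecke and Volgushev (2014) showed by simulation that the error can otherwise be large, above all when $m$ is not monotone.

Dette and Dörr (2026) argue that a test of $c\in\mathcal C$ asks for more than the regression problem needs. Working in (1.1) with $\varepsilon$ independent of $X$, they introduce a weighted $L^2$-distance $M$ between $m$ and $m^*$. They construct tests for
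$$H_0:\ M^2=0 \tag{1.2}$$
and for the hypothesis that $M^2$ lies below a threshold.

In this paper we ask whether (1.2) is really weaker than $c\in\mathcal C$. A count of degrees of freedom suggests that it is much weaker. For $d=1$ and a one-parameter family, we show that (1.2) amounts, at each parameter value with maximal correlation below one, to a single real equation for the error distribution.

The count is misleading for the Gaussian family, where the equation is the equality case of an inequality. If $X$ has a Gaussian copula and $m$ increases in $x_j$, we prove
$$\mathbb E\log\frac{\partial_jm^*(X)}{\partial_jm(X)}\ \ge\ 0, \tag{1.3}$$
with strict inequality unless $Y$ is normal. It follows that (1.2) is equivalent to $c\in\mathcal C$. Although the method leaves the distribution of $Y$ unspecified, it recovers a non-constant $m$ only if this distribution is normal. For other families the equation does have solutions with $c\notin\mathcal C$, and we construct them.

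We are not aware of earlier results on this question. The closest in spirit is due to Gouriéroux, Monfort and Trognon (1984), who characterized the conditional pseudo-likelihoods that are consistent for a correctly specified parametric mean. There the mean does not depend on an unknown margin, and ranks play no role. That a Gaussian copula and additive noise together force normality is an instance of the identifiability of transformation models (see Horowitz, 1996). Our conclusion is drawn from the conditional mean alone.

Two ideas in the proofs are borrowed. Jensen's inequality was applied to the derivative of a normal quantile transformation by Gastwirth and Wolff (1968), for the Chernoff–Savage bound, and by Rioul (2017), for the entropy power inequality. The fixed point argument in Section 4 is a version of the contraction method of Rösler (1992).

Section 2 fixes the notation. Section 3 treats the Gaussian family and Section 4 other families. Section 5 concludes. The theorems are proved in Appendix A and the auxiliary lemmas in Appendix B.

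## 2. Copula regression with independent errors

We call (1.1) an *additive noise model* if $X$ and $\varepsilon$ are independent with Lebesgue densities $p$ and $f$, $\mathbb E\varepsilon=0$ and $\mathbb EY^2<\infty$. Let $F_0$ be the distribution function of $Y$, let $F_j$ be that of $X^{(j)}$, and put $\mathcal F(x)=(F_1(x_1),\dots,F_d(x_d))$. The copula density $c_\vartheta$, with covariate margin $c_{X,\vartheta}$, induces the regression function
$$m(x,\vartheta)=\frac1{c_{X,\vartheta}(\mathcal F(x))}\int_0^1F_0^{-1}(v)\,c_\vartheta(v,\mathcal F(x))\,dv .$$
The pseudo-true parameter $\vartheta^*$ maximizes $\int c\log c_\vartheta$, and $m^*=m(\cdot,\vartheta^*)$. The measure of Dette and Dörr (2026) is
$$M^2=\int\big(m(x)-m^*(x)\big)^2c_{X,\vartheta^*}(\mathcal F(x))^2p(x)^2\,dx .$$
All families below have positive densities, so $M^2=0$ means that $m(X)=m^*(X)$ almost surely.

Throughout, $N$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $\varphi_\sigma$ is the density of $\sigma N$. Define the normal scores and the quantile transformation
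$$Z_j=\Phi^{-1}(F_j(X^{(j)})),\qquad W=\Phi^{-1}(F_0(Y)),\qquad T=F_0^{-1}\circ\Phi .$$
Then $T$ is strictly increasing and $Y=T(W)$ almost surely. Derivatives of monotone functions are understood almost everywhere.

The Gaussian family is indexed by all positive definite correlation matrices. Its criterion is the normal log-likelihood of $(W,Z)$ up to a constant, so $\vartheta^*$ is the covariance matrix of $(W,Z)$. This matrix is nonsingular because $(W,Z)$ has a density. Put
$$\Sigma=\operatorname{Cov}(Z),\qquad \beta=\Sigma^{-1}\mathbb E(ZW),\qquad \rho=(\beta^\top\Sigma\beta)^{1/2}<1,\qquad \sigma=(1-\rho^2)^{1/2}.$$
Then
$$m^*(X)=\Gamma_T(\beta^\top Z),\qquad\text{where }\ \Gamma_T(a)=\mathbb E\,T(a+\sigma N). \tag{2.1}$$

## 3. The Gaussian family

In this section $\mathcal C$ is the Gaussian family and $(X,Y)$ is an additive noise model. We impose one condition, which always holds if $d=1$.

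**(G)** The covariate has a Gaussian copula, that is, $Z\sim\mathrm N(0,\Sigma)$.

### 3.1. Overestimation of monotone effects

For $0<\rho<1$ define
$$\delta(T)=\mathbb E\log\Gamma_T'(\rho N)-\mathbb E\log T'(N).$$

**Theorem 3.1.** *Assume (G). Let $m$ be nondecreasing in $x_j$ with $\partial_jm(X)>0$ almost surely. Then $\beta_j>0$ and*
$$\mathbb E\log\frac{\partial_jm^*(X)}{\partial_jm(X)}\ \ge\ \delta(T)\ \ge\ 0 ,$$
*where the value $+\infty$ is allowed. Moreover, $\delta(T)=0$ if and only if $Y$ is normal.*

Nothing is assumed about the dependence of $m$ on the other coordinates. The bound $\delta(T)$ involves only $F_0$ and $\rho$, so it is the same for all monotone effects.

### 3.2. The null hypothesis

**Theorem 3.2.** *Under (G) the following are equivalent.*

*(a) $M^2=0$.*

*(b) The copula of $(Y,X)$ is Gaussian.*

*(c) Either $Y$ is independent of $X$, or $(Y,Z)$ is jointly normal.*

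Thus $M^2>0$ for every non-constant regression function as soon as the error is not normal. For a single monotone effect, (1.2) is a property of the response alone.

**Corollary 3.3.** *Let $d=1$, let $m$ be monotone, and let $m(X)$ be non-degenerate. Then $M^2=0$ if and only if $Y$ is normal.*

**Remark 3.4.** Both assumptions are needed in Theorem 3.2.

(a) Let $(Y,X)$ be an equal mixture of two standard bivariate normal laws with correlations $r_1\ne r_2$. Then $m(x)=m^*(x)=(r_1+r_2)x/2$, but the copula is not Gaussian. Here the error depends on $X$.

(b) Let $X$ have standard normal margins and a non-Gaussian copula, and let $Y=X^{(1)}+\varepsilon$ with $\varepsilon\sim\mathrm N(0,1)$. Then $\beta=(2^{-1/2},0,\dots,0)^\top$ and $m^*=m$.

### 3.3. Small deviations

Hypotheses with a positive threshold call for a quantitative version. Let $D=\|m(X)-m^*(X)\|_2$. If $d=1$ and $p(X)\ge p_0>0$, then $D^2\le M^2/p_0$, and $D=M$ if $X$ is uniform on $[0,1]$. Let
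$$\kappa(T)=\inf_{a\ge0}\mathbb E\,|T(N)-\mathbb ET(N)-aN| .$$
This is the $L^1$-Wasserstein distance from $F_0$ to the normal laws with the same mean.

**Theorem 3.5.** *(a) Assume (G), $\operatorname{Var}Y=1$ and $\rho>0$. Let $f$ be absolutely continuous with $I=\int f'^2/f<\infty$. Then*
$$\kappa(T)\le 50\,I^{1/4}\rho^{-1/2}\sigma^{-7/2}\sqrt D .$$

*(b) The exponent $1/2$ is optimal. For every $r\in(0,1)$ there is a sequence of such models, with $X$ uniform on $[0,1]$, along which $\rho\to r$, $I$ stays bounded, $0<D\to0$ and $\liminf\kappa(T)/\sqrt D>0$.*

## 4. Other copula families

Now let $d=1$ and $U=F_1(X)$. The distribution of $X$ plays no role in this section. Define
$$(K_\vartheta q)(u)=\int_0^1q(v)\,c_\vartheta(v,u)\,dv ,$$
so that $m(X,\vartheta)=(K_\vartheta F_0^{-1})(U)$. Let $\lambda(\vartheta)$ be the norm of $K_\vartheta$ on the centered functions in $L^2(0,1)$, that is, the maximal correlation of $c_\vartheta$.

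### 4.1. The structure of the null hypothesis

**Theorem 4.1.** *Let $\lambda(\vartheta)<1$, and let $\varepsilon$ be any centered, square integrable variable independent of $U$. There is exactly one centered $g\in L^2(0,1)$ such that the distribution function $F_0$ of $g(U)+\varepsilon$ satisfies $g=K_\vartheta F_0^{-1}$. The map from the quantile function of $\varepsilon$ to $g$ is continuous in $L^2(0,1)$.*

We call $Y=g(U)+\varepsilon$ the *self-consistent model* for $\vartheta$ and $\varepsilon$. Its regression function is $m(\cdot,\vartheta)$. Up to a shift of $Y$, the models with $M^2=0$ and pseudo-true parameter $\vartheta$ are therefore exactly the self-consistent models whose error distribution solves
$$\vartheta^*=\vartheta . \tag{4.1}$$

### 4.2. Families through the independence copula

Write $\ell_\vartheta=\log c_\vartheta$, and let dots denote derivatives in $\vartheta$. We use the following conditions.

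**(C1)** The parameter space $\Theta$ is a compact interval containing $0$ and a positive number. We have $c_\vartheta\equiv1$ if and only if $\vartheta=0$.

**(C2)** The functions $\ell,\dot\ell,\ddot\ell$ are continuous on $\Theta\times(0,1)^2$. They are bounded in absolute value by $H(v)+H(u)$ for some $H\in L^4(0,1)$.

**(C3)** For the score $s=\dot\ell_0$, the map $v\mapsto s(v,\cdot)$ from $(0,1)$ to $L^2(0,1)$ is continuously differentiable.

**(C4)** $\lambda(\vartheta)\to0$ as $\vartheta\downarrow0$.

**Theorem 4.2.** *Assume (C1)–(C4), and suppose that $s(v,u)$ is not of the form $\Phi^{-1}(v)b(u)$. Then for every sufficiently small $\vartheta>0$ there is an additive noise model with non-constant regression function such that*
$$\vartheta^*=\vartheta,\qquad M^2=0,\qquad c\notin\mathcal C .$$
*The maximizer $\vartheta^*$ is unique, and the error distribution is a finite mixture of normal laws.*

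For an exchangeable family, the excluded scores are the multiples of the Gaussian score $\Phi^{-1}(v)\Phi^{-1}(u)$. The Gaussian family with $\Theta=[-\frac12,\frac12]$ satisfies (C1)–(C4), so by Theorem 3.2 the exception cannot be removed.

**Corollary 4.3.** *Let $\Theta$ be as in (C1). The conclusion of Theorem 4.2 holds for the Frank family, for the Farlie–Gumbel–Morgenstern (FGM) family with $\Theta\subset(-1,1)$, and for the Clayton family with $\Theta\subset[0,\infty)$.*

**Remark 4.4.** For an error density $f$ with quantile function $Q_f$, put $\phi_f=-(f'/f)\circ Q_f$. Let $(\dot Kq)(u)=\int q(v)s(v,u)\,dv$. The proof shows that, to first order in $\vartheta$, equation (4.1) reads $R(f)=0$, where
$$R(f)=\langle\dot KQ_f,\dot K\phi_f\rangle-\|s\|_2^2 . \tag{4.2}$$
For the Frank and FGM families, $R(f)$ has the sign of $3\,\mathbb E|\varepsilon-\varepsilon'|\int f^2-1$, where $\varepsilon'$ is an independent copy of $\varepsilon$. This number is $3/\pi-1<0$ for normal errors and $1/8>0$ for Laplace errors. For the Gaussian family and $T=Q_f\circ\Phi$, we get $R(f)=\mathbb ET'(N)\,\mathbb E(1/T'(N))-1$, which is never negative.

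### 4.3. Strong dependence

Such examples are not confined to weak dependence. Let $h:[0,1]\to\mathbb R$ be continuous and strictly increasing. For each $\vartheta\in\mathbb R$ there is a unique copula density of the form
$$c_\vartheta(v,u)=\exp\{\vartheta h(v)h(u)+b_\vartheta(v)+\tilde b_\vartheta(u)\} \tag{4.3}$$
(Sei and Yano, 2024, Theorem 1). The marginal constraints show that $b_\vartheta$ and $\tilde b_\vartheta$ can be taken continuous on $[0,1]$. For $h(u)=u$ these are the minimum information copulas of Meeuwissen and Bedford (1997).

**Theorem 4.5.** *For the family (4.3), the conclusion of Theorem 4.2 holds for every $\vartheta>0$.*

The unbounded choice $h=\Phi^{-1}$ gives the Gaussian family. Replacing the normal scores by any bounded $h$ as above thus destroys the rigidity at every positive parameter value.

## 5. Conclusion and outlook

With independent errors, the difference between testing the regression function and testing the copula depends on the family. For the Clayton, Frank and FGM families, (1.2) is a strictly larger hypothesis than $c\in\mathcal C$. For the Gaussian family under (G) the two coincide, and the bias under the alternative has a known direction.

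Theorem 4.2 covers only small parameter values, and we do not know whether Corollary 4.3 extends to all of them. Families that do not contain the independence copula, such as the $t$-copulas with fixed degrees of freedom, also remain open.

## Appendix A. Proofs of main theorems

We use repeatedly that the $L^2$-distance of two quantile functions is at most the $L^2$-distance of any two variables with these distributions. If $u$ is nondecreasing and $u(N)\in L^2$, Fubini's theorem gives Stein's identity in the form
$$\mathbb E(Nu(N))=\int\varphi\,du\ \ge\ \mathbb Eu'(N), \tag{A.1}$$
with equality if $u$ is absolutely continuous. Hence, for $0<\rho<1$,
$$\Gamma_T'(a)=\sigma^{-1}\mathbb E\big(NT(a+\sigma N)\big)=\int\varphi_\sigma(w-a)\,dT(w). \tag{A.2}$$
The first equality does not need monotonicity. By the Cauchy–Schwarz inequality it yields
$$\|\Gamma_u'(\rho N)\|_2\le\sigma^{-1}\operatorname{sd}(u(N))\qquad\text{whenever }u(N)\in L^2. \tag{A.3}$$

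### Proof of Theorem 3.1

**Lemma A.1.** *Let $0<\rho<1$, and let $T$ be strictly increasing with $T(N)\in L^2$. Then $\log\Gamma_T'(\rho N)$ is integrable, $\delta(T)\in[0,\infty]$ is well defined, and*
$$\kappa(T)\le8\sigma^{-3}\operatorname{sd}(T(N))\sqrt{\delta(T)} .$$
*In particular, $\delta(T)=0$ if and only if $T$ is affine.*

Let $S=\Phi^{-1}\circ F_0$. Since $Y$ and $W$ have densities, $S$ is almost surely differentiable at $Y$, and $T$ at $W$. From $S\circ T=\mathrm{id}$ we get $S'(Y)=1/T'(W)\in(0,\infty)$. The same holds for the maps $\tau_k=F_k^{-1}\circ\Phi$ and their inverses.

Put $g(z)=m(\tau_1(z_1),\dots,\tau_d(z_d))$. By (2.1) and the chain rule,
$$\frac{\partial_jm^*(X)}{\partial_jm(X)}=\frac{\beta_j\Gamma_T'(\beta^\top Z)}{\partial_jg(Z)}\qquad\text{a.s.} \tag{A.4}$$

Condition on $\varepsilon$ and $(Z_k)_{k\ne j}$. By (G), we can then write $Z_j=a+\omega N$ and $(\Sigma^{-1}Z)_j=N/\omega$, where $a$ and $\omega$ are the conditional mean and standard deviation. This is where the independence of $\varepsilon$ and $X$ is used. The variable $W=S(g(Z)+\varepsilon)$ is a nondecreasing function of $Z_j$, so (A.1) gives
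$$\beta_j=\mathbb E\big((\Sigma^{-1}Z)_jW\big)\ \ge\ \mathbb E\frac{\partial_jg(Z)}{T'(W)}\ >\ 0 . \tag{A.5}$$
The same argument with $g(Z)$ in place of $W$ shows $\mathbb E\,\partial_jg(Z)<\infty$.

Since $\beta^\top Z\sim\mathrm N(0,\rho^2)$, the logarithm of the numerator in (A.4) is integrable. If $\mathbb E\log\partial_jg(Z)=-\infty$, there is nothing to prove. Otherwise, Jensen's inequality in (A.5) gives
$$\mathbb E\log\partial_jg(Z)\le\log\beta_j+\mathbb E\log T'(N). \tag{A.6}$$
Inserting (A.6) into the expected logarithm of (A.4) proves the theorem. ∎

### Proof of Theorem 3.2 and Corollary 3.3

Under (G), (c) implies (b), and (b) implies (a). Assume (a), so that $m(X)=\Gamma_T(\beta^\top Z)$ almost surely. If $\beta=0$, then $m(X)$ is constant and $Y$ is independent of $X$.

Otherwise, after changing the sign of a covariate if necessary, $\beta_j>0$ for some $j$. By (A.2), $\Gamma_T'>0$, so Theorem 3.1 applies to the version $m=m^*$. It yields $\delta(T)=0$. Hence $T$ is affine, $Y$ is normal, and $m(X)$ is an affine function of $Z$. The characteristic function of $\varepsilon$ is a quotient of two normal characteristic functions, so $\varepsilon$ is normal. This proves (c).

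In the corollary, necessity follows from the theorem. Conversely, if $Y$ is normal, then $g(Z)$ and $\varepsilon$ are normal by Cramér's decomposition theorem. A monotone function that maps $Z$ to a normal variable is affine, so (c) holds. ∎

### Proof of Theorem 3.5

**Lemma A.2.** *If the density of $Y$ has Fisher information at most $I$, then*
$$\|1/T'(W)\|_2^2\le I\qquad\text{and}\qquad\|\xi/T'(W)\|_2^2\le8I$$
*for every standard normal $\xi$ on the same probability space.*

*Proof of (a).* Put $\xi=\beta^\top Z/\rho$, so that $\xi\sim\mathrm N(0,1)$ and $\mathbb E(\xi W)=\rho$. Let $\Delta=m(X)-m^*(X)$ and $Y_t=Y-t\Delta$ for $t\in[0,1]$. Denote by $G_t$, $T_t$ and $W_t$ the distribution function, quantile transformation and normal score of $Y_t$. Each $Y_t$ is the sum of $\varepsilon$ and an independent variable, so its Fisher information is at most $I$. Further,
$$Y_1=\Gamma_T(\rho\xi)+\varepsilon,\qquad \mathbb EY_1=\mathbb EY,\qquad\|T_1(N)-T(N)\|_2\le D .$$

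**Step 1: the correlation changes little.** As $f$ is bounded and continuous, $G_t(y)$ is continuously differentiable in $(t,y)$, with $\partial_tG_t(y)=G_t'(y)\,\mathbb E(\Delta\mid Y_t=y)$. Therefore
$$\frac d{dt}G_t(Y_t)=-G_t'(Y_t)\{\Delta-\mathbb E(\Delta\mid Y_t)\}.$$
Compose with $\Phi^{-1}$ truncated at $\pm n$, integrate over $t$, and let $n\to\infty$. Since $G_t'(Y_t)/\varphi(W_t)=1/T_t'(W_t)$, this gives
$$|W_1-W|\le\int_0^1\frac{|\Delta-\mathbb E(\Delta\mid Y_t)|}{T_t'(W_t)}\,dt\qquad\text{a.s.}$$
By Lemma A.2 and the Cauchy–Schwarz inequality, $\rho_1=\mathbb E(\xi W_1)$ satisfies $|\rho_1-\rho|\le\sqrt{8I}\,D$.

**Step 2: $\delta(T_1)$ is small.** Apply (A.6) to the response $Y_1$ with the single covariate $\xi$:
$$\mathbb E\log\Gamma_T'(\rho N)-\mathbb E\log T_1'(N)\le\log(\rho_1/\rho)\le\sqrt{8I}\,D/\rho .$$
By (A.2) and Jensen's inequality, $1/\Gamma_T'(a)\le\mathbb E(1/T'(a+\sigma N))$. Lemma A.2 thus gives $\|1/\Gamma_T'(\rho N)\|_2\le\sqrt I$. We form $\Gamma_{T_1}$ and $\delta(T_1)$ with the original $\rho$. Using $\log x\le x-1$ and (A.3),
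$$\mathbb E\log\frac{\Gamma_{T_1}'(\rho N)}{\Gamma_T'(\rho N)}\le\sqrt I\,\|\Gamma_{T_1-T}'(\rho N)\|_2\le\sqrt I\,D/\sigma .$$
Adding the two bounds yields $\delta(T_1)\le4\sqrt I\,D/(\rho\sigma)$.

**Step 3: conclusion.** Both $m(X)$ and $m^*(X)$ have mean $\mathbb EY$ and variance at most $1$. Hence $D\le2$ and $\operatorname{sd}(Y_1)\le3$. By Lemma A.1,
$$\kappa(T)\le D+\kappa(T_1)\le\sqrt{2D}+48\,I^{1/4}\rho^{-1/2}\sigma^{-7/2}\sqrt D .$$
The claim follows because $I\ge1/\operatorname{Var}\varepsilon\ge1$.

*Proof of (b).* We use Theorem 4.1, which is proved independently below. Put $\bar r=(1-r^2)^{1/2}$. For $0<t\le\frac12$, let $n_t(x)=x+t(\cos x-e^{-1/2})$ and $\varepsilon=\bar r\,n_t(N)$. These errors are centered. Their Fisher information is bounded, since $|n_t'-1|$ and $|n_t''|$ are at most $\frac12$.

Let $Y=g(Z)+\varepsilon$ be the self-consistent model for the Gaussian copula with parameter $r$, whose maximal correlation is $r$. Thus $g(z)=\mathbb ET(rz+\bar rN)$.

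We first show that all difference quotients of $T$ lie in $J=[1-t,1+t]$. Let $\tilde g$ be any function with difference quotients in $rJ$, and put $V(z,x)=\tilde g(z)+\bar rn_t(x)$. Then $V$ is $(1+t)$-Lipschitz. It increases at rate at least $1-t$ along the unit vector $e=(r,\bar r)$.

Let $\gamma$ be the standard normal law on $\mathbb R^2$ and $B$ the unit disc. For closed $A$ and $\eta>0$, the Neyman–Pearson lemma and the Gaussian isoperimetric inequality (Borell, 1975) give, respectively, the two inequalities
$$\Phi^{-1}(\gamma(A+\eta e))\le\Phi^{-1}(\gamma(A))+\eta\le\Phi^{-1}(\gamma(A+\eta B)).$$
For $A=\{V\le y\}$ we have $\{V\le y+(1-t)\eta\}\subset A+\eta e$ and $A+\eta B\subset\{V\le y+(1+t)\eta\}$. So the quantile transformation of $V$ has difference quotients in $J$. The contraction in the proof of Theorem 4.1 therefore preserves the closed set of centered functions with difference quotients in $rJ$. Its fixed point $g$ lies in this set, and the assertion on $T$ follows.

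In particular, (A.5) is now an equality. Put $A_1=g'(Z)/r-1$ and $A_2=T'(W)-1$. Then $|A_i|\le t$ and $\mathbb EA_1=\mathbb EA_2$, so
$$\Big|\frac\rho r-1\Big|=\Big|\mathbb E\frac{A_1-A_2}{1+A_2}\Big|=\Big|\mathbb E\frac{A_2(A_1-A_2)}{1+A_2}\Big|\le4t^2 .$$
By Mehler's formula, $g$ and $\Gamma_T(\rho\,\cdot)$ arise from $T$ by multiplying its $n$-th Hermite coefficient by $r^n$ and $\rho^n$. Hence $D\le\|T(N)\|_2\sup_n|r^n-\rho^n|=O(t^2)$.

It remains to bound $\kappa(T)$ from below. Suppose that $\eta=\mathbb E|T(N)-aN|\le t$ for some $a\ge0$. The Gaussian Poincaré inequality gives $\|T(N)-N\|_2\le t$, which forces $a\le3$. We have
$$|\mathbb Ee^{iY}-e^{-a^2/2}|\le\eta,\qquad|\mathbb Ee^{ig(Z)}-e^{-a^2r^2/2}|\le\eta .$$
Since $\mathbb Ee^{iY}=\mathbb Ee^{ig(Z)}\,\mathbb Ee^{i\varepsilon}$, taking imaginary parts yields $|\mathbb E\sin\varepsilon|\le2e^{9/2}\eta$. On the other hand,
$$\mathbb E\sin\varepsilon=t\,\bar r\,e^{-(1+\bar r^2)/2}(\cosh\bar r-1)+O(t^2).$$
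Thus $\liminf_{t\to0}\kappa(T)/t>0$, and $D>0$ for small $t$ by Theorem 3.2. Finally, $\operatorname{Var}Y\to1$, so rescaling to unit variance does not affect these conclusions. ∎

### Proof of Theorem 4.1

For centered $g\in L^2(0,1)$, let $\Psi_\varepsilon(g)=K_\vartheta Q$, where $Q$ is the quantile function of $g(U)+\varepsilon$. This function is again centered. Couple two errors through their quantile functions $Q_\varepsilon$ and $Q_{\tilde\varepsilon}$. With $\lambda=\lambda(\vartheta)$ we obtain
$$\|\Psi_\varepsilon(g)-\Psi_{\tilde\varepsilon}(\tilde g)\|_2\le\lambda\big(\|g-\tilde g\|_2+\|Q_\varepsilon-Q_{\tilde\varepsilon}\|_2\big).$$
Banach's theorem gives a unique fixed point $g$, and $Q_\varepsilon\mapsto g$ is Lipschitz with constant $\lambda/(1-\lambda)$. Since $\Psi_\varepsilon(0)=K_\vartheta Q_\varepsilon$, we also get
$$\|g-K_\vartheta Q_\varepsilon\|_2\le\frac\lambda{1-\lambda}\|K_\vartheta Q_\varepsilon\|_2 . \tag{A.7}$$
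∎

### Proof of Theorem 4.2

Suppose that copulas $C_n$ converge weakly to $C$ and that continuous functions $\psi_n$ converge to $\psi$ locally uniformly on $(0,1)^2$. If $|\psi_n|\le J(v)+J(u)$ with $J\in L^1(0,1)$, then
$$\int\psi_n\,dC_n\to\int\psi\,dC, \tag{A.8}$$
because the fixed margins give uniform integrability. By (C2), (A.8) and Fubini's theorem, we may differentiate the identity $\int c_\vartheta=1$ twice, and the marginal constraints once, under the integral sign. Thus
$$\int\dot\ell_\vartheta c_\vartheta=0,\qquad\int\ddot\ell_0=-\|s\|_2^2<0,\qquad\int s\,dv=\int s\,du=0 . \tag{A.9}$$

Let $f_0=\varphi$, so that $Q_{f_0}=\phi_{f_0}=\Phi^{-1}$. The Cauchy–Schwarz inequality gives $\|\dot K\Phi^{-1}\|_2\le\|s\|_2$, with equality only if $s=\Phi^{-1}(v)b(u)$. Hence $R(f_0)<0$, with $R$ as in (4.2).

**Lemma A.3.** *There is a centered finite normal mixture $f_1$ with $R(f_1)>0$ and the following property. For $f_t=(1-t)f_0+tf_1$ and every $t\in(0,1)$, the score $s$ is not of the form $\phi_{f_t}(v)b(u)$.*

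For small $\vartheta>0$, let $c^{\vartheta,t}$ be the copula density of the self-consistent model with error density $f_t$.

**Lemma A.4.** *Let $\vartheta_n\downarrow0$ and $t_n\to t$ in $[0,1]$, and let $\psi_n,\psi$ be as in (A.8) with $J\in L^2(0,1)$. Then*
$$\frac1{\vartheta_n}\int\psi_n\,(c^{\vartheta_n,t_n}-c_{\vartheta_n})\ \to\ \iint\psi(v,u)\big\{\phi_{f_t}(v)(\dot KQ_{f_t})(u)-s(v,u)\big\}\,dv\,du .$$

Put $G(\vartheta,t)=\int\dot\ell_\vartheta\,c^{\vartheta,t}$. By (A.9) and Lemma A.4,
$$G(\vartheta_n,t_n)/\vartheta_n\to R(f_t). \tag{A.10}$$
So $G(\vartheta,0)<0<G(\vartheta,1)$ for all small $\vartheta>0$. By Theorem 4.1, the law of $(Y,U)$ is weakly continuous in $t$, and hence so is its copula. By (A.8), $G(\vartheta,\cdot)$ is continuous and therefore has a zero $t(\vartheta)$.

We claim that the model with error density $f_{t(\vartheta)}$ has the required properties for all small $\vartheta$. By compactness, it suffices to verify them for large $n$ along any sequence $\vartheta_n\downarrow0$ such that $t_n=t(\vartheta_n)$ converges to some $t$. By (A.10), $R(f_t)=0$, so $0<t<1$. Write $c^{(n)}=c^{\vartheta_n,t_n}$.

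*The pseudo-true parameter.* Let $L_n(\vartheta)=\int\ell_\vartheta c^{(n)}$ and $L(\vartheta)=\int\ell_\vartheta$. By Lemma A.4, $c^{(n)}$ converges weakly to the independence copula. By (A.8), $L_n\to L$ and $L_n''\to L''$ uniformly on $\Theta$. Moreover, $L''(0)<0$, and $L(\vartheta)<0$ for $\vartheta\ne0$ by (C1) and Jensen's inequality.

Hence there is an interval $\Theta_0\ni0$, open in $\Theta$, such that for large $n$ the function $L_n$ is strictly concave on $\Theta_0$ and negative outside it. As $L_n(0)=0$ and $L_n'(\vartheta_n)=G(\vartheta_n,t_n)=0$, the unique maximizer of $L_n$ is $\vartheta_n$. Self-consistency now gives $M^2=0$.

*The copula.* If $c^{(n)}\in\mathcal C$, its parameter maximizes $L_n$, so $c^{(n)}=c_{\vartheta_n}$. If this happened infinitely often, Lemma A.4 with compactly supported $\psi$ would give $s=\phi_{f_t}(v)(\dot KQ_{f_t})(u)$, contrary to Lemma A.3. So $c^{(n)}\notin\mathcal C$ for large $n$. In particular $c^{(n)}\not\equiv1$, and the regression function is not constant. ∎

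### Proof of Corollary 4.3

The Frank and FGM densities are positive and smooth on $\Theta\times[0,1]^2$, and $s$ is a nonzero multiple of $(1-2v)(1-2u)$. Also $\lambda(\vartheta)\le\|c_\vartheta-1\|_\infty\to0$. So Theorem 4.2 applies.

For the Clayton family, put $x=-\log u$, $y=-\log v$, $E(\vartheta)=e^{\vartheta x}+e^{\vartheta y}-1$ and $A=\log E$. Then
$$\ell_\vartheta=\log(1+\vartheta)+(1+\vartheta)(x+y)-2A(\vartheta)-\int_0^1A'(t\vartheta)\,dt .$$
Since $0\le E^{(k)}/E\le x^k+y^k$, we have $|A^{(k)}|\le C_k(x+y)^k$ for $k\ge1$. This gives (C2) with $H(u)=C(1+|\log u|^3)$. The score is $s=(1+\log v)(1+\log u)$. It satisfies (C3) and is not of the excluded form.

For (C4), note that the conditional $w$-quantile $v$, given $u$, satisfies $(u/v)^\vartheta=a-(1-u^\vartheta)$, where $a=w^{-\vartheta/(1+\vartheta)}\le1/w$. Hence
$$(u/v)^{1/2}\le w^{-1/2}\exp\{-w(1-u^\vartheta)/(2\vartheta)\}.$$
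Integrating over $w$, we find for $\chi(u)=u^{-1/2}$ that
$$K_\vartheta\chi(u)\le\min\Big\{2,\sqrt{2\pi\vartheta/(1-u^\vartheta)}\Big\}\,\chi(u).$$
By the Schur test and the symmetry of $c_\vartheta$, the kernels $c_\vartheta\mathbf 1\{u\le\eta\}$ and $c_\vartheta\mathbf 1\{v\le\eta\}$ have squared operator norm at most $2\sqrt{2\pi\vartheta/(1-\eta^\vartheta)}$. As $\vartheta\downarrow0$, this tends to $2\sqrt{2\pi/\log(1/\eta)}$. The kernels $\mathbf 1\{u\le\eta\}$ and $\mathbf 1\{v\le\eta\}$ have norm $\sqrt\eta$, and $c_\vartheta\to1$ uniformly on $[\eta,1]^2$. Since $\eta>0$ is arbitrary, the operator norm of the kernel $c_\vartheta-1$ tends to zero. This is (C4). ∎

### Proof of Theorem 4.5

Fix $\vartheta>0$. We have $\lambda(\vartheta)\le1-\min c_\vartheta<1$. For $\alpha\in(0,1)$ and $\tau\in[0,1]$, consider the self-consistent model with error law $(1-\alpha)\mathrm N(0,\tau^2)+\alpha\mathrm N(0,1)$.

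Put $Q=F_0^{-1}$. The function $g=K_\vartheta Q$ is bounded and continuous. It is strictly increasing, because $Q$ is not constant and $c_\vartheta$ has a strictly monotone likelihood ratio. So $F_0$ is continuous, even for $\tau=0$. Let $C_\tau$ be the copula of the model. By Theorem 4.1,
$$G(\tau)=\int h(v)h(u)\,dC_\tau-\int h(v)h(u)\,c_\vartheta$$
is continuous on $[0,1]$.

If $\tau=0$, then $|F_0(Y)-U|\le\alpha$ on the event $\{\varepsilon=0\}$, which has probability $1-\alpha$. As $\alpha\to0$, the first integral therefore tends to $\int h^2$, which exceeds the second. Fix $\alpha$ such that $G(0)>0$.

If $\tau=1$, the error is standard normal. The density $c$ of $C_1$ then satisfies $\log c(v,u)=Q(v)g(u)-g(u)^2/2+k(v)$ with $|k|\le C(1+|Q|)$. By self-consistency,
$$\int Q(v)g(u)\,c=\mathbb E(Yg(U))=\int g^2=\int Q(v)g(u)\,c_\vartheta .$$
Since $c$ and $c_\vartheta$ have the same margins, it follows that $\int(c-c_\vartheta)\log c=0$. Thus
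$$\vartheta G(1)=\int(c-c_\vartheta)\log c_\vartheta=-\int(c-c_\vartheta)\log\frac c{c_\vartheta}\le0 .$$

Hence $G(\tau)=0$ for some $\tau\in(0,1]$. For this $\tau$, (4.3) gives $\int\log c_{\vartheta'}\,dC_\tau=\int c_\vartheta\log c_{\vartheta'}$ for all $\vartheta'$. The right side has the unique maximizer $\vartheta'=\vartheta$. So $\vartheta^*=\vartheta$ and $M^2=0$.

Finally, let $c$ now be the density of $C_\tau$, which is continuous on $(0,1)^2$. For $u_1<u_2$,
$$\frac{c(F_0(y),u_2)}{c(F_0(y),u_1)}=\frac{f(y-g(u_2))}{f(y-g(u_1))}\to\infty\qquad(y\to\infty).$$
Every member of $\mathcal C$ is bounded away from zero and infinity, so $c\notin\mathcal C$. ∎

## Appendix B. Proofs of auxiliary lemmas

### Proof of Lemma A.1

Write $\Gamma=\Gamma_T$. By (A.1) and (A.2), $\mathbb ET'(N)\le\mathbb E\Gamma'(\rho N)=\int\varphi\,dT<\infty$. Since $dT$ charges $[0,1]$, we also have $\log\Gamma'(a)\ge-C(1+a^2)$. So $\log\Gamma'(\rho N)$ is integrable and $\delta(T)$ is well defined.

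Consider the probability measures
$$P_a(dw)=\varphi_\sigma(w-a)\,dw,\qquad\tilde P_a(dw)=\varphi_\sigma(w-a)\,dT(w)/\Gamma'(a).$$
Their Kullback–Leibler divergence is
$$k(a)=\mathrm{KL}(P_a\|\tilde P_a)=\log\Gamma'(a)-\mathbb E\log T'(a+\sigma N).$$
Hence $\delta(T)=\mathbb Ek(\rho N)\ge0$, with equality if $T$ is affine.

Let $\nu$ be the singular part of $dT$. Pinsker's inequality, multiplied by $\Gamma'(a)$, reads
$$\mathbb E|T'(a+\sigma N)-\Gamma'(a)|+\int\varphi_\sigma(w-a)\,\nu(dw)\le\Gamma'(a)\sqrt{2k(a)} .$$
Let $N_i=\rho\xi+\sigma\xi_i$, $i=1,2$, with independent standard normal $\xi,\xi_1,\xi_2$. Average over $a=\rho\xi$, and use the triangle inequality, the Cauchy–Schwarz inequality and (A.3):
$$\tfrac12\mathbb E|T'(N_1)-T'(N_2)|+\int\varphi\,d\nu\le\sigma^{-1}\operatorname{sd}(T(N))\sqrt{2\delta(T)} . \tag{B.1}$$

The pair $(N_1,N_2)$ has maximal correlation $\rho^2$. For every Borel set $A$, therefore,
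$$\mathbb E|\mathbf 1_A(N_1)-\mathbf 1_A(N_2)|\ge2\sigma^2\operatorname{Var}\mathbf 1_A(N)=\sigma^2\,\mathbb E|\mathbf 1_A(\xi_1)-\mathbf 1_A(\xi_2)| .$$
Integrate over the level sets of $T'$ and apply Jensen's inequality. With $a_0=\mathbb ET'(N)$, this gives $\mathbb E|T'(N_1)-T'(N_2)|\ge\sigma^2\,\mathbb E|T'(N)-a_0|$. By (B.1), the function $u(w)=T(w)-a_0w$ satisfies
$$\int\varphi\,|du|\le2\sigma^{-3}\operatorname{sd}(T(N))\sqrt{2\delta(T)} .$$
Finally,
$$\kappa(T)\le\mathbb E|u(\xi_1)-u(\xi_2)|\le2\int\Phi(1-\Phi)\,|du|\le\sqrt{2\pi}\int\varphi\,|du| ,$$
and the bound follows from $4\sqrt\pi<8$. ∎

### Proof of Lemma A.2

Let $f_Y$ be the density of $Y$ and $\phi=-(f_Y'/f_Y)\circ T$. Then $\mathbb E\phi(N)=0$ and $\mathbb E\phi(N)^2\le I$. The function $k=(f_Y\circ T)/\varphi$ equals $1/T'$ almost everywhere, and
$$k(w)\varphi(w)=-\int_{T(w)}^\infty f_Y'=\int_w^\infty\phi\,\varphi .$$
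Expand $\phi=\sum_{n\ge1}a_n\mathrm{He}_n$ in the monic Hermite polynomials. Then $k=\sum_{n\ge1}a_n\mathrm{He}_{n-1}$, and so
$$\mathbb Ek(N)^2+\mathbb Ek'(N)^2=\sum_{n\ge1}a_n^2\,n!\le I .$$
This proves the first bound. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}(k(N)^2)\le2\mathbb Ek'(N)^2$. Together with the variational formula for the entropy, it gives
$$\tfrac14\mathbb E\big(\xi^2k(W)^2\big)\le\operatorname{Ent}(k(W)^2)+\mathbb Ek(W)^2\,\log\mathbb Ee^{\xi^2/4}\le2I ,$$
since $\mathbb Ee^{\xi^2/4}=\sqrt2$. ∎

### Proof of Lemma A.3

The operator $\dot K$ is bounded and nonzero, and the quantile functions of finite normal mixtures span a dense subspace of $L^2(0,1)$. So there is such a mixture $f_*$ whose quantile function $Q_*$ satisfies $\dot KQ_*\ne0$.

For $q\in L^2(0,1)$, put $B_q(v)=\langle s(v,\cdot),\dot Kq\rangle$. By (C3), $B_q(v)$ and $B_q'(v)$ are jointly continuous in $(q,v)$. We have $\int B_{Q_*}=0$ by (A.9), and $\int B_{Q_*}Q_*=\|\dot KQ_*\|_2^2>0$. Hence $B_{Q_*}$ cannot be nonincreasing, and $B_{Q_*}'(v_0)>0$ for some $v_0\in(0,1)$.

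Put $y_0=Q_*(v_0)$ and $f=(1-\alpha)f_*+\alpha\varphi_\tau(\cdot-y_0)$. Let $F$ be the distribution function of $f$, let $Q_{\alpha,\tau}$ be its quantile function, and write $B=B_{Q_{\alpha,\tau}}$. Then
$$R(f)+\|s\|_2^2=-\int B(F)f'=-(1-\alpha)\int B(F)f_*'+\frac\alpha\tau\,\mathbb E\big\{N\,B(F(y_0+\tau N))\big\}.$$
Since $(1-\alpha)f_*\le f$, the first term is at most $\|B\|_2\|\phi_{f_*}\|_2$ in absolute value. It therefore stays bounded as $\tau\to0$.

Likewise, $\|B(F(y_0+\tau N))\|_2\le\alpha^{-1/2}\|B\|_2$, and $Q_{\alpha,\tau}\to Q_{\alpha,0}$ in $L^2$. By uniform integrability, the expectation converges to
$$\mathbb E\big\{N\,B_{Q_{\alpha,0}}\big((1-\alpha)v_0+\alpha\Phi(N)\big)\big\}.$$
As $\alpha\to0$, we have $Q_{\alpha,0}\to Q_*$ in $L^2$. So we can fix $\alpha$ such that $B_{Q_{\alpha,0}}$ is strictly increasing on $[v_0-\alpha,v_0+\alpha]$. The limit is then positive, and $R(f)\to\infty$ as $\tau\to0$. Let $f_1$ be the centered translate of $f$. Since $\dot K1=0$, we have $R(f_1)=R(f)>0$ for all small $\tau$.

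It remains to choose $\tau$. A representation $s=\phi_{f_t}(v)b(u)$ determines $\phi_{f_t}$ up to a factor. Since $1/Q_{f_t}'(v)=-\int_0^v\phi_{f_t}$, it determines $f_t$ up to location and scale. The components of a finite normal mixture are identifiable (Teicher, 1963), so it also determines the ratio of the smallest to the largest component standard deviation. For $0<t<1$ and small $\tau$, this ratio is a fixed multiple of $\tau$. Hence at most one small value of $\tau$ must be avoided. ∎

### Proof of Lemma A.4

Let $g_n$ be the regression function of the self-consistent model for $\vartheta_n$ and $f_{t_n}$. Put $q_n=Q_{f_{t_n}}$, $q=Q_{f_t}$ and $\mu=\dot Kq$. Then $q_n\to q$ pointwise, and $|q_n|\le\bar q=|Q_{f_0}|+|Q_{f_1}|\in L^4$. We use the identity
$$c_\vartheta-1=\int_0^\vartheta\dot\ell_\tau c_\tau\,d\tau . \tag{B.2}$$

**Step 1: $g_n/\vartheta_n\to\mu$ in $L^2$.** Let $\tau_n\in[0,\vartheta_n]$ and $j_n(u)=\int q_n(v)\,(\dot\ell_{\tau_n}c_{\tau_n})(v,u)\,dv$. The integrands converge pointwise to $qs$. They are dominated by $\{\bar q(v)^2+H(v)^2+H(u)^2\}c_{\tau_n}$, whose integral equals that of its pointwise limit. Generalized dominated convergence gives $j_n\to\mu$ in $L^1$.

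By Jensen's inequality, $j_n^2$ is at most a constant times $K_{\tau_n}(\bar q^4+H^4)+H^4$. These functions are uniformly integrable, being conditional expectations of uniformly integrable variables. So $j_n\to\mu$ in $L^2$. As $\tau_n$ was arbitrary and $q_n$ is centered, (B.2) gives $K_{\vartheta_n}q_n/\vartheta_n\to\mu$ in $L^2$. Now apply (A.7) and (C4). In particular, $\int\mu=0$.

**Step 2: the true copula.** Let $\zeta_n=\sqrt{f_{t_n}}$ and $\zeta=\sqrt{f_t}$. Since $4\zeta_n'^2\le f_0'^2/f_0+f_1'^2/f_1$, dominated convergence gives $\zeta_n'\to\zeta'$ in $L^2(\mathbb R)$. Put $A_n(u,y)=\zeta_n(y-g_n(u))$, so that $A_n^2$ is the density of $(U,Y)$. By Step 1 and the continuity of translations in $L^2$,
$$\frac{A_n(u,y)-\zeta_n(y)}{\vartheta_n}=-\frac{g_n(u)}{\vartheta_n}\int_0^1\zeta_n'(y-xg_n(u))\,dx\ \to\ -\mu(u)\zeta'(y)$$
in $L^2(du\,dy)$.

Let $F_n$ be the distribution function of $Y$, whose density is $\int A_n(u',y)^2du'$. Then
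$$\frac1{\vartheta_n}\int\psi_n(c^{\vartheta_n,t_n}-1)=\iiint\Big[\psi_n(F_n(y),u)\{A_n(u,y)+A_n(u',y)\}\Big]\Big[\frac{A_n(u,y)-A_n(u',y)}{\vartheta_n}\Big]\,dy\,du\,du' .$$
The second bracket converges in $L^2$ to $-\{\mu(u)-\mu(u')\}\zeta'(y)$.

The first bracket has $L^2$-norm at most $4\|J\|_2$, because $u$ and $F_n(y)$ are uniform under each of the densities $A_n(u,y)^2$ and $A_n(u',y)^2$. Every subsequence has a further subsequence along which it converges almost everywhere to $2\psi(F(y),u)\zeta(y)$, where $F$ is the distribution function of $f_t$. So it converges weakly in $L^2$ to this limit. Using $\int\mu=0$, we conclude that the triple integral tends to
$$-\iint\psi(F(y),u)\,\mu(u)f_t'(y)\,dy\,du=\iint\psi(v,u)\,\phi_{f_t}(v)\mu(u)\,dv\,du .$$

**Step 3: the model copula.** By (B.2) and (A.8), $\vartheta_n^{-1}\int\psi_n(c_{\vartheta_n}-1)\to\int\psi s$. Subtracting this from the limit in Step 2 proves the lemma. ∎
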